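# Approximation of the exponential of non-Hermitian matrices by reciprocals of polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hecht, Kaber, Perrin, Plagne and Salomon compute the exponential of a Hermitian matrix in parallel by decomposing the reciprocal of a polynomial into partial fractions. We determine how far from the real axis any approximation of this form can remain accurate. On a fixed sector $|\arg z|\le\theta$ with $0<\theta<\pi/2$, the best error of degree $n$ for $e^{-z}$ is $\exp(-\Theta(n^{\pi/(\pi+2\theta)}))$. We also find the order of the logarithm of the best error for every numerator degree $m\le n$. On a region $\operatorname{Re}z\ge0$, $|\operatorname{Im}z|\le h(\operatorname{Re}z)$, with $h$ positive, concave and nondecreasing, reciprocals of polynomials can converge geometrically if and only if $h(x)=O(x/\log x)$. They attain the optimal factor $1/3$ of the half-line if and only if $h(x)=o(x/\log x)$. The same rates hold in the worst case over matrices whose negatives have numerical range in these sets.

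**Keywords.** Matrix exponential, rational approximation, reciprocals of polynomials, zero-free region, numerical range, lower bounds.

## 1. Introduction

Solving $u'(t)=Au(t)$ amounts to applying a matrix exponential to a vector. If the exponential is replaced by a rational function with $n$ simple poles, this task splits into $n$ independent linear systems. Hecht, Kaber, Perrin, Plagne and Salomon [7] develop this method for Hermitian matrices, using the reciprocal of the truncated series $\exp_n(z)=\sum_{k\le n}z^k/k!$. They recall that the poles avoid a parabola, and they observe numerically that the error is also small well away from the real axis. This raises the question of which non-Hermitian matrices can be treated by $1/\exp_n$, or by the reciprocal of a better polynomial.

We change the sign of the variable and consider, for a closed set $\Omega$ in the right half-plane,
$$\lambda_{m,n}(\Omega):=\inf_{\deg q\le m,\ \deg p\le n}\ \sup_{z\in\Omega}\Big|e^{-z}-\frac{q(z)}{p(z)}\Big|,$$
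where $p$ and $q$ have complex coefficients. Reciprocals of polynomials correspond to $m=0$.

The half-line is well understood. Cody, Meinardus and Varga [2] proved the bound $2^{-n}$ for $1/\exp_n$ that is used in [7]. Schönhage [14] showed that the best factor for $m=0$ is $1/3$, and Gonchar and Rakhmanov [5] found the factor $1/9.289\ldots$ for $m=n$.

Away from the real axis, the closest results are due to Saff and Varga. They found the zero-free parabola of $\exp_n$ [10] and obtained geometric convergence in parabolic regions [11]. The qualitative fact that geometric convergence of $1/p_n$ rules out a fixed zero-free sector is, to our recollection, contained in [12], and we do not claim it. With numerator degree proportional to $n$, geometric convergence on sectors is possible [13], and the best factor for $m=n$ is given in [5]. Recently, Xue and Zhang determined the limiting pole distribution in that case [16] and sharp rates for one repeated pole [15]. We know of no earlier determination of the rate on a sector for $m=o(n)$, nor of the widest region of geometric convergence for $m=0$.

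We answer both questions. On a sector of fixed half-angle $\theta\in(0,\pi/2)$, the quantity $\log(1/\lambda_{0,n})$ has exact order $n^{\pi/(\pi+2\theta)}$, and we give the corresponding order for all $m\le n$. For regions with a concave, nondecreasing width, the threshold for geometric convergence is the width $x/\log x$, far beyond the parabola. Below this threshold the factor $1/2$ of [7] can be improved to $1/3$, and no further.

The proofs use three classical tools: Hall's estimate of harmonic measure, Hörmander's solution of the $\bar\partial$-equation, and weighted potential theory. The upper bounds are existence results. We make no claim about the size of the residues or about rounding errors.

Section 2 states the scalar results and two technical lemmas. Sections 3 and 4 contain the proofs, for sectors and for thinner regions respectively. Section 5 returns to matrices.

## 2. The scalar case

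For $0<\theta<\pi/2$, let $S_\theta:=\{z:|\arg z|\le\theta\}\cup\{0\}$, let $\Sigma_\theta$ be its interior, and put $\alpha:=\pi/(2\theta)>1$.

### 2.1. Convergence and error estimates

For $0\le m\le n$, define
$$\Phi_{m,n}:=n^{\frac{\pi}{\pi+2\theta}}\Big(1+\frac{m}{\log(2n/m)}\Big)^{\frac{2\theta}{\pi+2\theta}},$$
where $m/\log(2n/m)$ is read as $0$ if $m=0$.

**Theorem 2.1.** *Let $0<\theta<\pi/2$. There are $c,C,n_0>0$, depending only on $\theta$, such that for $n\ge n_0$ and $0\le m\le n$,*
$$\exp(-C\,\Phi_{m,n})\le\lambda_{m,n}(S_\theta)\le\exp(-c\,\Phi_{m,n}).$$

Thus convergence on a sector is geometric exactly when $m/n$ stays bounded away from zero. A numerator of degree $O(\log n)$ does not change the order of $\log(1/\lambda_{m,n})$. We do not determine the best constants $c$ and $C$.

The rate on thinner regions is given by an extremal problem. Let $\Lambda\ge1$. We call $\rho$ *admissible for $\Lambda$* if there are $0<b_1\le b_2$ with $b_2/b_1\ge\Lambda$ and a function
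$$W(z)=\text{const}+\int\log|z-t|\,d\mu(t),$$
where $\mu$ is a probability measure with compact support in $(-\infty,b_2]$, such that
$$W(x)\le\min(x,2x-\rho)\ \text{ on }[0,b_2],\qquad W(x)=x\ \text{ on }[b_1,b_2].\tag{2.1}$$
These conditions imply $\rho\le b_1$. Let $\rho^*(\Lambda)$ be the supremum of the admissible numbers, and put $\rho^*(\infty):=0$.

**Theorem 2.2.** *Let $h$ be concave and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. Set*
$$\Omega_h:=\{x+iy:\ x\ge0,\ |y|\le h(x)\},\qquad \kappa:=\limsup_{x\to\infty}\frac{h(x)\log x}{x}\in[0,\infty].$$
*Then*
$$\limsup_{n\to\infty}\lambda_{0,n}(\Omega_h)^{1/n}=\exp\big(-\rho^*(e^{2\kappa/\pi})\big).$$
*If the upper limit defining $\kappa$ is a limit, so is this one. The function $\rho^*$ is continuous and nonincreasing, $\rho^*(1)=\log3$, and for $1<\Lambda<\infty$,*
$$\rho^*(\Lambda)<\log 3,\qquad \frac{2\Lambda}{(1+\Lambda)^2}\le\rho^*(\Lambda)\le\frac2\Lambda.\tag{2.2}$$

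In particular, convergence is geometric if and only if $h(x)=O(x/\log x)$, and the factor is $1/3$ if and only if $h(x)=o(x/\log x)$. We have no closed form for $\rho^*$, but (2.2) shows that the exponent is asymptotic to $2e^{-2\kappa/\pi}$ as $\kappa\to\infty$.

### 2.2. Roots of the denominator

A denominator with finite error on $S_\theta$ has no root there, so its logarithmic derivative is holomorphic. The lower bounds follow from the way smallness of such a function propagates.

For $z\in S_\theta$, let $\operatorname{dist}(z):=|z|\sin(\theta-|\arg z|)$ be the distance to $\partial S_\theta$. This function is concave and homogeneous, so
$$\operatorname{dist}(z+z')\ge\operatorname{dist}(z)+\operatorname{dist}(z'),\qquad \operatorname{dist}(z)=|z|^2\operatorname{dist}(1/z).\tag{2.3}$$
For $X>0$, consider the lens $D_X:=\{z:X/z-1\in\Sigma_\theta\}$. By (2.3),
$$|z|\le X,\qquad \operatorname{dist}(z)\ge|z|^2\sin\theta/X\qquad(z\in D_X).\tag{2.4}$$
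The function $u(z):=(z/(X-z))^\alpha$ maps $D_X$ conformally onto the right half-plane. The next result is a form of Hall's lemma [4].

**Lemma 2.3.** *Let $f$ be holomorphic in $D_X$ with $|f|\le1$. Suppose that $|f|\le e^{-A}$ on a compact set $E\subset(0,X)$, where $A>0$. Then, with $|u(E)|$ denoting Lebesgue measure,*
$$|f(x)|\le\exp\Big(-\frac{A\,|u(E)|}{3u(x)}\Big)\qquad(\max E\le x<X).$$

*Proof.* In the right half-plane, put $V(\xi)=\int_{u(E)}\log\big|\frac{\xi+t}{\xi-t}\big|\frac{dt}{t}$. This function is continuous, is harmonic off $u(E)$, and vanishes on the boundary. It is at most $\int_0^\infty\log\big|\frac{1+t}{1-t}\big|\frac{dt}t=\pi^2/2$. The maximum principle gives $\log|f|\le-2A\pi^{-2}\,V\circ u$. Finally, $V(\xi)\ge2|u(E)|/\xi$ for real $\xi\ge\max u(E)$. ∎

### 2.3. Construction of the denominator

For the upper bounds, we first construct a function without zeros and then approximate it by a polynomial with small relative error. The second step is a standard use of the $\bar\partial$-method.

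**Lemma 2.4.** *Let $K\ge1$ and $n\ge n_0(K)$. Let $v$ be subharmonic in $\mathbb C$, and suppose that for some constant $v_\infty$,*
$$|v(z)-v(z')|\le K|z-z'|^{1/2}\quad(|z-z'|\le1),\qquad |v(z)-\log|z|-v_\infty|\le K/|z|\quad(|z|\ge K).$$
*Let $U$ be an open set containing $\{|z|>n/2\}$. Let $g\in C^1(U)$ be holomorphic for $|z|>n/2$, with $g=O(|z|^n)$ at infinity. Assume that $|\bar\partial g|\le Ke^{nv}$ in $U$, and that $|g|\le Ke^{nv}$ at the points of $U$ within $n^{-2}$ of $\partial U$. Then some polynomial $p$ of degree at most $n$ satisfies*
$$|p-g|\le n^8e^{nv}\quad\text{in }U.$$

*Proof.* Choose a smooth cutoff $0\le\chi\le1$, supported in $U$, equal to $1$ at the points of $U$ farther than $n^{-2}$ from $\partial U$, and with $|\bar\partial\chi|\le Cn^2$. Then $\bar\partial(\chi g)$ is supported in $|z|<n$ and is bounded by $Cn^2e^{nv}$. Hörmander's theorem [8, Theorem 4.4.2] provides $\phi$ with $\bar\partial\phi=\bar\partial(\chi g)$ and
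$$\int\frac{|\phi|^2e^{-2nv}}{(1+|z|^2)^2}\,dA\le\int|\bar\partial(\chi g)|^2e^{-2nv}\,dA\le Cn^6.$$
The function $p:=\chi g-\phi$ is entire, and $|p|^2(1+|z|)^{-2n-4}$ is integrable. Hence $p$ is a polynomial of degree at most $n$.

On a disc $\Delta$ with centre $z$ and radius $n^{-2}$, the function $nv$ varies by $O(1)$. The Cauchy–Pompeiu formula gives
$$|\phi(z)|\le C\big(n^2\|\phi\|_{L^2(\Delta)}+n^{-2}\sup_\Delta|\bar\partial\phi|\big)\le Cn^7e^{nv(z)}\qquad(|z|\le n).$$
For $|z|\ge n$ we have $nv=n\log|z|+nv_\infty+O(1)$, so the same bound follows from the maximum principle for $\phi/z^n$. It remains to use $|(1-\chi)g|\le Ke^{nv}$. ∎

## 3. Approximation on a sector

In this section $\theta$ is fixed, $n$ is large, and $c,C$ denote positive constants depending only on $\theta$. Note that $\Phi_{m,n}^{1+\alpha}=n^\alpha(1+m/\log(2n/m))$.

### 3.1. Lower bound

*Proof of the lower bound in Theorem 2.1.* For $m\ge1$, put $k:=\log(2n/m)$. We shall choose large constants $K$ and $C_1$, and then a large constant $k_0$.

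If $k<k_0$, then $\Phi_{m,n}\ge cn$. The claim then follows from the bound $\lambda_{n,n}([0,\infty))\ge e^{-Cn}$ of [5]. (Complex coefficients are covered by taking real parts, which at most doubles the degree.)

If $m=0$ or $m<k$, replace $m$ by the least positive integer $m_0$ with $m_0\ge\log(2n/m_0)$. This does not increase $\lambda_{m,n}$, and it changes $\Phi_{m,n}$ by a bounded factor.

We may therefore assume $m\ge k\ge k_0$. Set
$$X:=\frac{4n}{\sin\theta},\qquad y:=n(K/k)^{1/\alpha},\qquad L:=(C_1my^\alpha)^{1/(1+\alpha)}.$$
Then $L$ is comparable to $\Phi_{m,n}$. For $k_0$ large, we have $L\le y\le n$ and $2\log(X/y)+\log2\le k$. Suppose that $r=q/p$, in lowest terms, has error at most $e^{-L}$ on $S_\theta$. Write
$$F:=1+\frac{r'}r=F_0+\frac{q'}q,\qquad F_0:=1-\frac{p'}p.$$

*Two bounded functions.* For each root $z_j$ of $q$ in $\Sigma_\theta$, counted with multiplicity, let
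$$B_j(z):=\frac{z^\alpha-z_j^\alpha}{z^\alpha+\overline{z_j^\alpha}},\qquad B:=\prod_jB_j.$$
The Schwarz–Pick lemma, on the disc with centre $z$ and radius $\operatorname{dist}(z)$, gives $|B_j(z)|\le|z-z_j|/\operatorname{dist}(z)$. This is trivial if $z_j$ lies outside that disc. The other roots of $q$, and all roots of $p$, lie outside $\Sigma_\theta$. Hence $|BF|$ and $|F_0|$ are at most $1+2n/\operatorname{dist}(z)$. By (2.4),
$$f:=\tfrac12(z/X)^2BF,\qquad f_0:=\tfrac12(z/X)^2F_0$$
are holomorphic and bounded by $1$ in $D_X$.

*First propagation.* On $S_\theta\cap\{\operatorname{Re}z\le L/3\}$ we have $|re^z-1|\le e^{-2L/3}$. Since $F$ is the logarithmic derivative of $re^z$, Cauchy's estimate gives $|F|\le e^{-L/2}$ on $[L/8,L/4]$. Lemma 2.3, applied to $f$, yields
$$\log|BF(x)|\le-cL^{1+\alpha}y^{-\alpha}+k\le-(cC_1-1)m\qquad(y\le x\le2y).$$

We have $-\log|B_j(x)|\le\log(1+2x^\alpha/|x^\alpha-z_j^\alpha|)$. Therefore the mean of $-\log|B|$ over $[y,2y]$ is at most $Cm$. We also use the weak type inequality for logarithmic derivatives [1, §5.6]:
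$$|\{x\in\mathbb R:|q'(x)/q(x)|>t\}|\le Cm/t.$$
These two estimates provide a compact set $E\subset[y,2y]$, with $|E|\ge y/2$, on which $|B|\ge e^{-Cm}$ and $|q'/q|\le Cm/y$. For $C_1$ large, it follows that $|F|\le e^{-m}$ on $E$. For $k_0$ large, we deduce
$$|F_0|\le e^{-k}+Ck^{1/\alpha}e^{-k}\le e^{-k/2}\quad\text{on }E.$$

*Second propagation.* We have $|u(E)|\ge c(y/X)^\alpha\ge cK/k$ and $u(X/2)=1$. Lemma 2.3 gives $|f_0(X/2)|\le e^{-cK}$. On the other hand, $\operatorname{dist}(X/2)=2n$, so $|p'/p|\le1/2$ at $X/2$ and $|f_0(X/2)|\ge1/16$. This is a contradiction for $K$ large. ∎

### 3.2. Upper bound

We now scale the variable by $n$, so that the function to approximate is $e^{-nz}$. Write $s=1/z$ and
$$U:=\{z:\ s+2/3\in\Sigma_\theta\}.$$
This set contains $S_\theta\setminus\{0\}$ and all $z$ of large modulus, and its closure avoids $-1$.

**Lemma 3.1.** *There are $R,\ell_0\in(0,1/4)$, depending only on $\theta$, with the following property. Let $k\ge1$ be an integer and $a:=Rk^{-1/\alpha}/4$. There is a function $g_0$, holomorphic on $U\cup\{|z|\le a\}$, such that:*

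1. *$g_0=e^{nz+f}$ for $|z|\le a$, where $f$ is holomorphic and $|f|\le ne^{-k}$.*
2. *$|g_0|\ge(1+|z|)^{(n\cos\theta)/2}$ on $S_\theta$.*
3. *Let $g=g_0e^{\psi_1}$, where $\psi_1$ is holomorphic in $U$ and $|\psi_1|\le C_2$. If $n\ge n_0(\theta,C_2)$ and $n^{-2/3}\le\ell\le\ell_0$, then some polynomial $p$ of degree at most $n$ satisfies $|p/g-1|\le e^{-2n\ell}$ on $S_\theta+\ell$.*

*Proof.* Put $d:=1/(1+|s|)=|z|/(1+|z|)$ and $\beta:=\pi/(2\pi-2\theta)\in(1/2,1)$.

*The weight.* Let $\zeta:=(-(3s+1)/2)^\beta$, with the principal branch, and let $\vartheta:=|\arg(s+1/3)|$. Define
$$G:=\log\Big|\frac{1+\zeta}{1-\zeta}\Big|=\operatorname{artanh}\frac{2|\zeta|\sin(\beta(\vartheta-\theta))}{1+|\zeta|^2},\qquad v:=\log|1+z|+G.$$
The singularities at $z=-1$ cancel, so $v$ is harmonic off the cut $s\ge-1/3$. Near the cut, $G$ is continuous and increases with $\vartheta$, so it is the maximum of two harmonic functions. Thus $v$ is subharmonic, the two endpoints of the cut being removable. Since $\beta>1/2$, the function $v$ satisfies the hypotheses of Lemma 2.4.

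On $\partial U$ and on $S_\theta$, the quantity $|s+1/3|$ is comparable to $1/d$. On $\partial U$ we have $|s+1/3|\sin(\vartheta-\theta)=(\sin\theta)/3$, whence
$$G\ge c\,d^{1+\beta}\quad\text{on }\partial U.\tag{3.1}$$
On $S_\theta+\ell$, with $\ell\le1$, (2.3) gives $|s+1/3|\sin(\theta-\vartheta)\ge(1/3+\ell|s|^2)\sin\theta$. Hence $-G\ge c\,d^\beta(d+\ell/d)$. Distinguishing $d\ge\sqrt\ell$ from $d<\sqrt\ell$, we get
$$-G\ge c\big(d^{1+\beta}+\ell^{(1+\beta)/2}\big)\quad\text{on }S_\theta+\ell.\tag{3.2}$$

*The function $g_0$.* Let $M$ map the Jordan domain $\Sigma_\theta\cup\{|t|>1\}\cup\{\infty\}$ conformally onto the unit disc, with $M(\infty)=0$ and $M(0)=1$. Schwarz's lemma gives $|M(t)|\le1/|t|$ for $|t|>1$. Reflection in the variable $t^\alpha$ gives $|M'(t)|\le C|t|^{\alpha-1}$ for $t\in\Sigma_\theta$ with $|t|\le1/2$. Set
$$H(s):=M\big(4a(s+2/3)\big)^k,\qquad T(s):=\big(1-H(s)/H(0)\big)^2.$$
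Since $k(4a)^\alpha=R^\alpha$, we have $|H'(s)|\le CR$ when $s+2/3\in\Sigma_\theta$ and $|s|\le1/(4R)$. Also $H(-2/3)=1$, so $|H(0)|\ge1/2$ for $R$ small. Consequently, uniformly in $k$,
$$|T|\le C\min(1,R|s|)^2\ \text{ on }U,\qquad |T-1|\le8e^{-k}\ \text{ for }|z|\le a.$$

Define
$$\psi(z):=\int_s^{\infty}\frac{T(t)}{t^2(1+t)}\,dt,\qquad g_0:=(1+z)^ne^{n\psi}.$$
The integrand is holomorphic at $t=0$, because $T$ has a double zero there. On $\Sigma_\theta-2/3$ it is bounded by $CR^{1-\beta}(1+|t|)^{-2-\beta}$. Integration along a horizontal ray gives
$$|\psi|\le CR^{1-\beta}d^{1+\beta}\quad\text{on }U.\tag{3.3}$$
Moreover, $d\psi/dz=Tz/(1+z)$ is bounded on $U$.

The function $f:=n(\log(1+z)+\psi-z)$ vanishes at $0$ and has derivative $n(T-1)z/(1+z)$. This proves 1. On $S_\theta$ we have $\log|1+z|\ge\cos\theta\,\log(1+|z|)$ and $d\le\log(1+|z|)$. Thus (3.3) proves 2 for $R$ small.

We also take $R$ so small that the constant in (3.3) is below those in (3.1) and (3.2). We have $\log|g|-nv=n(\operatorname{Re}\psi-G)+\operatorname{Re}\psi_1$. By (3.1) and Hölder continuity, this is bounded above within $n^{-2}$ of $\partial U$. Lemma 2.4 and (3.2) now give
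$$|p/g-1|\le n^8e^{C_2}\exp\big(-cn\ell^{(1+\beta)/2}\big)\quad\text{on }S_\theta+\ell.$$
Since $\beta<1$, assertion 3 follows for $\ell_0$ small. ∎

*Proof of the upper bound in Theorem 2.1.* Let $C_1:=24/\cos\theta$, let $n^{-2/3}\le\ell\le\min(\ell_0,1/C_1)$, and put
$$L:=n\ell,\qquad Z:=(S_\theta+\ell)\cap\{|z|\le C_1\ell\}.$$
Suppose that we have $g$ as in Lemma 3.1 and a polynomial $q$ of degree at most $m$ with
$$|q(z)|\le e^L(1+|z|)^{(n\cos\theta)/4},\qquad |qe^{nz}/g-1|\le Ce^{-2L}\ \text{ on }Z.\tag{3.4}$$
On the rest of $S_\theta+\ell$, assertion 2 of the lemma shows that $q/g$ is $O(e^{-2L})$, and so is $e^{-nz}$. With $p$ from assertion 3, we obtain $|q/p-e^{-nz}|\le Ce^{-2L}$ on all of $S_\theta+\ell$. The substitution $z=\ell+z'/n$ and multiplication by $e^L$ then give $\lambda_{m,n}(S_\theta)\le Ce^{-L}$. We now arrange (3.4), using a small constant $c_0$.

*The case $m=0$.* Take $\ell=c_0n^{-1/(1+\alpha)}$, $k=\lceil3L\rceil$, $q=1$ and $\psi_1=0$. For $c_0$ small we have $C_1\ell\le a$, and (3.4) follows from assertion 1. This gives
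$$\log(1/\lambda_{0,n})\ge cn^{\alpha/(1+\alpha)}.\tag{3.5}$$

*The case $m\ge1$.* Take
$$k=\lceil\log(2n/m)\rceil,\qquad \ell=c_0\big(m/(kn)\big)^{1/(1+\alpha)}.$$
By monotonicity in $m$, we may assume that $m/n$ is below a small constant, chosen after $c_0$. Then $m\le L$ and $m/a\le(n\cos\theta)/4$.

We have $|f|\le m$ for $|z|\le a$. Let $q$ be the Taylor polynomial of degree $m$ of $e^f$. Cauchy's inequalities give
$$|q(z)|\le e^m(1+|z|/a)^m\le e^m(1+|z|)^{m/a},$$
which is the first part of (3.4). For $|z|\le a':=a/60$, they also give $|qe^{-f}-1|\le(e^2/60)^m/30$. Hence $\phi:=\log(qe^{-f})$ is holomorphic in that disc, with $|\phi|\le e^{-2m}$.

We transfer $\phi$ to the denominator. Let $\chi$ be a cutoff equal to $1$ for $|z|\le a'/2$ and to $0$ for $|z|\ge a'$, with $|\bar\partial\chi|\le C/a'$. On $U$, set
$$I(z):=\exp\Big(-m\big(\tfrac{a'}3(s+\tfrac23)\big)^\alpha\Big),\qquad J(z):=\frac1\pi\int_U\frac{\phi(t)\,\bar\partial\chi(t)}{I(t)(z-t)}\,dA(t),\qquad\psi_1:=\chi\phi-IJ.$$
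We have $|I|\le1$ on $U$, and $|I|\ge e^{-m}$ where $\bar\partial\chi\ne0$. Thus $|J|\le C$, and $\psi_1$ is bounded and holomorphic in $U$.

For $c_0$ small, $Z$ lies in $|z|\le a'/2$, and there
$$qe^{nz}/g=e^{\phi-\psi_1}=e^{IJ}.$$
On $Z$ we have $|\arg(s+2/3)|\le|\arg z|\le\theta-c$ and $|s+2/3|\ge1/(C_1\ell)$. Therefore
$$-\log|I|\ge\frac{cm}{k\ell^\alpha}=c\,c_0^{-1-\alpha}L\ge2L$$
for $c_0$ small. This proves the second part of (3.4), and hence
$$\log(1/\lambda_{m,n})\ge c\,n^{\alpha/(1+\alpha)}(m/k)^{1/(1+\alpha)}.$$
Together with (3.5), this is the required bound. ∎

## 4. Approximation near the half-line

We prove Theorem 2.2. The angle $\theta$ is now of order $1/\log n$. Constants may depend on all fixed parameters, but not on $n$.

### 4.1. The extremal problem

**Proposition 4.1.** *The function $\rho^*$ has the properties stated in Theorem 2.2.*

*Proof.* Monotonicity is clear.

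*Upper bounds.* Let $W_1$ be the potential of the probability density $\pi^{-1}\sqrt{(2-x)/x}$ on $[0,2]$, normalized by $W_1(0)=0$. Then $W_1(x)=x$ on $[0,2]$, and $W_1'(x)=1-\sqrt{1-2/x}$ for $x>2$.

Let $W$ satisfy (2.1). If $b_2>2$, the maximum principle outside $[0,2]$ gives $W\le W_1$, which contradicts $W(b_2)=b_2$. Hence $b_2\le2$ and $\rho\le b_1\le2/\Lambda$.

Next put $W_0(z):=W_1(2z)-\log3$. It equals $2x-\log3$ on $[0,1]$ and is at most $2x-\log 3$ on $[0,\infty)$. Integration gives $W_0(4/3)=4/3$ and $W_0'(4/3)=1$. Since $W_0$ is strictly concave on $[1,\infty)$, the function $x-W_0(x)$ is nonnegative on $[0,\infty)$ and vanishes only at $4/3$.

If $b_2<1$, then $\rho<1<\log 3$. Otherwise the maximum principle gives $W\le W_0+\log3-\rho$, and therefore
$$\log3-\rho\ge\max_{j=1,2}\,\big(b_j-W_0(b_j)\big).$$
This shows that $\rho^*(1)\le\log3$, and that $\rho^*(\Lambda)<\log3$ for $\Lambda>1$.

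*Lower bounds.* Let $\nu$ be a probability measure with compact support in $[0,b_1)$. Take the square root below to be asymptotic to $z$ at infinity. The function
$$1-\sqrt{(z-b_1)(z-b_2)}\int\frac{d\nu(t)}{z-t}$$
is the Cauchy transform of the positive measure
$$\sqrt{(b_1-t)(b_2-t)}\,d\nu(t)+\frac1\pi\sqrt{(x-b_1)(b_2-x)}\Big(\int\frac{d\nu(t)}{x-t}\Big)\mathbf 1_{[b_1,b_2]}\,dx,$$
as one checks from its jumps and its expansion at infinity. This measure has mass $(b_1+b_2)/2-\int t\,d\nu$. Its potential $W$ can be normalized so that $W(x)=x$ on $[b_1,b_2]$. Between the support of $\nu$ and $b_1$, we have $W'>1$ and hence $W\le x$.

First take $\nu=\delta_0$, $b_1+b_2=2$ and $b_2/b_1=\Lambda$. The function $W(x)-2x$ attains its maximum on $[0,b_2]$ at $x_0=b_1b_2/2$, where it is at most $-x_0$. Hence $\rho^*(\Lambda)\ge x_0=2\Lambda/(1+\Lambda)^2$.

Next let $\mu_0$ be the measure of $W_0$, and take $d\nu=d\mu_0/(4/3-t)$. This has mass $W_0'(4/3)=1$ and mean $1/3$. With $b_1=4/3-\epsilon$ and $b_2=4/3+\epsilon$, the measure above has mass $1$. As $\epsilon\to0$, its potential tends to $W_0$ uniformly on $[0,2]$. Since $W_0\le x-(\log3-1)$ on $[0,1]$, condition (2.1) holds with $\rho=\log3-o(1)$. Thus $\rho^*(1)=\rho^*(1+)=\log3$.

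*Continuity.* For $0<\epsilon<\rho$, replace $W$ by $W(\cdot+\epsilon)-\epsilon$. This subtracts $\epsilon$ from $b_1$, $b_2$ and $\rho$. Since $b_1\le2$, we obtain
$$\rho^*\big(1+(\Lambda-1)(1+\epsilon/2)\big)\ge\rho^*(\Lambda)-\epsilon.$$
Together with monotonicity, this gives continuity on $(1,\infty)$. ∎

### 4.2. Lower bound

The argument uses the polynomial $p-p'$, which equals $z^n/n!$ for the choice $p=\exp_n$ of [7].

*Proof of the lower bound in Theorem 2.2.* Fix $N>4$. If $\kappa>0$, fix $0<\kappa'<\kappa$ and put $\theta=\kappa'/\log n$. Since $h(x)/x$ is nonincreasing, there are infinitely many $n$ for which
$$S_\theta\cap\{\operatorname{Re}z\le2Nn\}\subset\Omega_h.$$
If $\kappa$ is a limit, this holds for all large $n$. We restrict attention to these $n$. If $\kappa=0$, we put $\kappa'=0$ and allow all $n$.

Suppose that, along a subsequence, $1/p$ has error at most $e^{-\rho n}$ on $\Omega_h$, where $\deg p\le n$ and $\rho>0$. We show that $\rho$ is admissible for
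$$\Lambda':=\max\big(1,(1-4/N)e^{2\kappa'/\pi}\big).$$
By Proposition 4.1, the lower bound then follows on letting $N\to\infty$ and $\kappa'\to\kappa$.

Set $\omega:=p-p'$, so that $(pe^{-z})'=-\omega e^{-z}$. On $\Omega_h\cap\{\operatorname{Re}z\le\rho n-2\}$ we have $|pe^{-z}-1|\le2e^{\operatorname{Re}z-\rho n}$. Cauchy's estimate on discs of fixed radius gives
$$|\omega(x)|\le Ce^{2x-\rho n}\qquad(1\le x\le\rho n-3).\tag{4.1}$$

Let $x_n$ be the first point of $[1,4n]$ where $|\omega|e^{-x}=n^{-2}$. Such a point exists. Otherwise $pe^{-x}=1+o(1)$ on $[1,4n]$, whereas Chebyshev's inequality on $[1,2n+\frac12]$ would give $|p(4n)|\le C6^ne^{2n}$. On $[1,x_n]$ we have $pe^{-x}=1+o(1)$.

Let $y_n\le x_n$ be the first point of $[1,x_n]$ where $|\omega|e^{-x}=e^{-n/\log n}$. By (4.1), $y_n\ge\rho n-o(n)$. Passing to a subsequence, we may assume that
$$y_n/n\to b_1,\qquad x_n/n\to b_2,\qquad \rho\le b_1\le b_2\le4.$$

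Suppose that $\kappa'>0$, and put $X=Nn$. By (2.4), the function $n^{-1}(z/X)^2\omega/p$ is holomorphic and bounded by $1$ in $D_X$. It is at most $e^{-n/\log n}$ on $[y_n/2,y_n]$, and at least $cn^{-3}$ at $x_n$. Since $u(y_n/2)\le u(y_n)/2$, Lemma 2.3 gives
$$u(x_n)/u(y_n)\ge cn/\log^2n.$$
Raise this inequality to the power $1/\alpha=2\kappa'/(\pi\log n)$ and pass to the limit. We get $b_2/b_1\ge\Lambda'$. If $\kappa'=0$, that inequality is trivial.

Let $Q(x):=\min(x,2x-\rho)$ on $[0,b_2]$. We use the following facts about the weighted equilibrium problem [9, Theorems I.1.3, I.4.8 and III.2.1]. There is a continuous function $W$, equal to a constant plus the potential of a probability measure $\mu$ on $[0,b_2]$, such that $W\le Q$ on $[0,b_2]$ and $W=Q$ on the support of $\mu$. Moreover, a polynomial of degree at most $n$ that is bounded by $e^{nQ}$ on $[0,b_2]$ is bounded by $e^{nW}$ everywhere.

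By (4.1) and the definition of $x_n$, the polynomial $\omega(1+x(x_n-1)/b_2)$ is bounded by $e^{nQ(x)+o(n)}$ on $[0,b_2]$. Its values at the points corresponding to $y_n$ and $x_n$ show that $W(b_1)=b_1$ and $W(b_2)=b_2$.

On $[b_1,b_2]$ we have $Q(x)=x$. A maximal subinterval on which $W<x$ would carry no mass, so $W$ would be concave there and equal to $x$ at both ends. This is impossible. Hence (2.1) holds. ∎

### 4.3. Upper bound

*Proof of the upper bound in Theorem 2.2.* Since $\lambda_{0,n}\le1$, we may assume $\kappa<\infty$. Fix $\kappa'>\kappa$, and put $\theta=\kappa'/\log n$ and $\Lambda=e^{2\kappa'/\pi}$. Let $W$ satisfy (2.1) with $\rho>0$ and $b_2/b_1>\Lambda$. By Proposition 4.1, it suffices to prove that $\limsup\lambda_{0,n}^{1/n}\le e^{-\rho}$.

Fix a small $\varepsilon>0$. We have $h(x)\le(x+\varepsilon n)h(\varepsilon n)/(\varepsilon n)$ for all $x\ge0$. Hence, for large $n$,
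$$\varepsilon+\Omega_h/n\subset Z:=S_\theta\cap\{\operatorname{Re}z\ge\varepsilon\}.$$
We shall find $p$ of degree at most $n$ with
$$|1/p-e^{-nz}|\le e^{-n\rho+o(n)}\quad\text{on }Z.\tag{4.2}$$
Translation and scaling then give $\lambda_{0,n}(\Omega_h)\le e^{-n(\rho-\varepsilon)+o(n)}$, and $\varepsilon$ is arbitrary.

*Step 1: a smooth weight.* The support of $\mu$ contains $[b_1,b_2]$, because $W$ is strictly concave in any gap. Also $W$ increases beyond $b_2$.

Convolve $W$ in the real direction with a smooth even probability density that is positive exactly on $(-\varepsilon,\varepsilon)$. This operation preserves affine functions. The new measure has a smooth, compactly supported density, which is positive on $[b_1,b_2]$.

Let $P$ denote Poisson extension to both half-planes. Choose a smooth $\chi\ge0$, not identically zero, supported in $(b_2-\varepsilon,b_2)$. Off the support of $\chi$,
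$$\partial_yP[\chi](x+i0)=\frac1\pi\int\frac{\chi(t)\,dt}{(x-t)^2}>0.$$
Adding a small positive multiple of $P[\chi]$ therefore produces a function $w$ with $\partial_yw(x+i0)\ge c/(1+x^2)$ on $\mathbb R$.

Rename $b_1+\varepsilon$ and $b_2-\varepsilon$ as $b_1$ and $b_2$. For $\varepsilon$ small, we still have $b_2/b_1>\Lambda$, and
$$w(x)=x\text{ on }[b_1,b_2],\qquad w(x)\le\min(x,2x-\rho)\text{ on }[\varepsilon,b_2],\qquad w\ge\rho\text{ on }[b_1,\infty).\tag{4.3}$$
Write $s=1/z=\sigma+i\tau$. The function $w(1/s)+\log|s|$ is even in $\tau$. It is smooth up to the real axis from either side, including at $s=0$. Let $f(\sigma)$ be its value on the axis, and let $D(\sigma)>0$ be its normal derivative there.

*Step 2: the domain.* Choose a small $\eta>0$ with $(b_2-\eta)/(b_1+3\eta)>\Lambda$. Choose $Y>b_1+\eta$ so large that $w\ge\operatorname{Re}z+1$ on the left, top and bottom sides of the rectangle
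$$U_1:=\{-Y<\operatorname{Re}z<b_1+\eta,\ |\operatorname{Im}z|<Y\}.$$
Set $s_0:=1/(b_2-\eta)$ and $\sigma_1:=s_0/(4\Lambda^2)$. Choose $0<\delta<\min(\sigma_1,\frac14,\frac1{4Y})$ so small that
$$\Big(\frac{(b_1+3\eta)^{-1}+\delta}{s_0+\delta}\Big)^{1-\delta}>\Lambda.\tag{4.4}$$
Put $U_2:=\{z:s+\delta\in\Sigma_\theta\}$ and $U:=U_1\cup U_2$. For large $n$, the set $U_2$ contains $Z$ and $\{|z|>n/2\}$. It meets $\{|z|\le2Y\}$ only where $\arg z=O(\theta)$.

Let $\gamma$ be a smooth, compactly supported function of $\sigma$, equal to $(\sigma+\delta/2)D(\sigma)$ on $[-\delta,1/\varepsilon]$. Define
$$v(z):=w(z)-\theta P[\gamma](s).$$
For large $n$, the normal derivative of $v$ on the real axis is positive. Hence $v$ is subharmonic and increases with $|\operatorname{Im}z|$. It satisfies the hypotheses of Lemma 2.4 uniformly in $n$. On $U_2\cap\{\sigma\le1/\varepsilon\}$, Taylor's formula gives
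$$v-\log|z|=f(\sigma)+D(\sigma)\big(|\tau|-\theta(\sigma+\delta/2)\big)+O(\theta^2).\tag{4.5}$$

*Step 3: a function without zeros.* The entire function
$$f_\theta(s):=\pi^{-1/2}\int_{\mathbb R} f(\theta t)\,e^{-(t-s/\theta)^2}\,dt$$
satisfies $f_\theta(s)=f(\sigma)+i\tau f'(\sigma)+O(\theta^2)$ for bounded $\sigma$ and $\tau=O(\theta)$. Let $A(s):=1/s+\log s$, so that $z^ne^{nA(s)}=e^{nz}$. By (4.3), $f=A$ on $[1/b_2,1/b_1]$. Hence $f_\theta-A=O(\theta^2)$ on the part of $U_2$ where $\sigma$ lies in this interval.

We pass from $A$ to $f_\theta$ with a holomorphic cutoff. On $U_2$, put
$$t:=(1-\delta)\,\alpha\log\frac{s+\delta}{s_0+\delta},\qquad T:=\frac{\int_{-\infty}^te^{-\cosh\xi}\,d\xi}{\int_{-\infty}^\infty e^{-\cosh\xi}\,d\xi}.$$
Since $|\operatorname{Im}t|\le(1-\delta)\pi/2$, integration along horizontal lines gives
$$|T-\mathbf 1_{\operatorname{Re}t>0}|\le C\exp(-ce^{|\operatorname{Re}t|}).$$
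Using $\Lambda^\alpha=n$ and (4.4), we obtain, for some $c>0$,
$$\begin{aligned}|T-1|&\le\exp(-n^{1+c})&&\text{if }\sigma\ge1/(b_1+3\eta),\\ |T|&\le\exp(-n^{c})&&\text{if }\sigma\le1/b_2,\\ |T|&\le\exp(-n^{1+c})&&\text{if }\sigma\le2\sigma_1.\end{aligned}\tag{4.6}$$

Let $\chi_1(\sigma)$ and $\chi_2(\sigma)$ be smooth functions that rise from $0$ to $1$, the first on $[\sigma_1,2\sigma_1]$ and the second on $[1/(b_1+3\eta),1/(b_1+2\eta)]$. With $\widetilde T:=\chi_1T+\chi_2(1-T)$, define
$$g:=e^{nz}\ \text{ on }U_1,\qquad g:=z^n\exp\big(nf_\theta+n\widetilde T(A-f_\theta)\big)\ \text{ on }U_2.$$
The term containing $A$ is absent for $\sigma\le\sigma_1$. The two definitions agree on $U_1\cap U_2$, where $\widetilde T=1$. The function $g$ is holomorphic for $|z|>1/\sigma_1$ and is $O(|z|^n)$.

Where $\bar\partial g\ne0$, the quantity $n^{-1}\log|g|-v$ is bounded, and (4.6) gives $|\bar\partial g|\le Cn\exp(-n^{1+c})|g|$. Hence $|\bar\partial g|\le e^{nv}$.

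*Step 4: the polynomial.* By (4.5) and Step 3,
$$n^{-1}\log|g|-v=D(\sigma)\big(\theta(\sigma+\delta/2)-|\tau|\big)+O(\theta^2)\quad\text{on }U_2\cap\{\sigma\le1/b_1\}.\tag{4.7}$$
For $1/b_1\le\sigma\le1/\varepsilon$, we have $f\le A$ by (4.3). The left side of (4.7) is therefore at least the right side in that range.

On $\partial U_2\setminus U_1$ we have $\sigma<1/b_1$ and $|\tau|=(\sigma+\delta)\tan\theta$. Thus $n^{-1}\log|g|-v\le-c\theta$ there. The same inequality holds on the right side of $U_1$ outside $U_2$, because $v$ increases with $|\operatorname{Im}z|$ while $|g|$ stays constant. It holds on the three other sides by the choice of $Y$. The gradient of $n^{-1}\log|g|-v$ is $O(\log n)$ near $\partial U$, so this function remains negative within $n^{-2}$ of $\partial U$.

Lemma 2.4 now provides $p$ with $|p-g|\le n^8e^{nv}$ on $U$. On $Z$ we have $0\le\sigma\le1/\varepsilon$ and $|\tau|\le\sigma\tan\theta$, so $n^{-1}\log|g|-v\ge c\theta$. Hence
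$$|p/g-1|\le n^8e^{-cn/\log n}\le1/2\quad\text{on }Z.$$

Let $z=x+iy\in Z$. If $x<b_1+\eta$, then $g=e^{nz}$ and $v(z)\le2x-\rho+O(\theta)$. Therefore
$$|1/p-e^{-nz}|\le2|p-g|\,|g|^{-2}\le e^{-n\rho+o(n)}.$$
If $x\ge b_1+\eta$, then $|e^{-nz}|\le e^{-n\rho}$, and
$$|p|\ge\tfrac12e^{nv(z)}\ge\tfrac12e^{nv(x)}\ge e^{n\rho-o(n)}.$$
This proves (4.2) and completes the proof of Theorem 2.2. ∎

## 5. Approximation of the exponential of non-Hermitian matrices

Let $\Omega$ be $S_\theta$ or $\Omega_h$. Denote by $\mathcal M(\Omega)$ the set of square matrices $A$, of any dimension, such that the numerical range of $-A$ lies in $\Omega$.

**Corollary 5.1.** *For $0\le m\le n$,*
$$\lambda_{m,n}(\Omega)\le\inf_r\ \sup_{A\in\mathcal M(\Omega)}\|\exp(A)-r(-A)\|_2\le(1+\sqrt2)\,\lambda_{m,n}(\Omega),$$
*where $r$ ranges over the rational functions of type $(m,n)$ whose poles are simple and lie outside $\Omega$.*

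*Proof.* The first inequality follows by considering matrices of dimension one. For the second, a sufficiently small perturbation of the poles makes them simple and changes the scalar error on $\Omega$ arbitrarily little. The Crouzeix–Palencia theorem [3] bounds $\|f(-A)\|_2$ by $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $-A$, for every $f$ holomorphic near that set. We apply it to $f(z)=e^{-z}-r(z)$. ∎

Each such $r$ can be applied to a vector by at most $n$ independent shifted solves, as in [7]. Consider the least $n$ for which some $r$ with constant numerator has error at most $\epsilon$ on the whole class. As $\epsilon\to0$, this number behaves as follows.

- On $\mathcal M(\Omega_h)$ with $h(x)=o(x/\log x)$, which includes parabolas of any aperture, it is asymptotic to $\log(1/\epsilon)/\log3$.
- On $\mathcal M(\Omega_h)$ with $h(x)\sim\kappa x/\log x$ and $0<\kappa<\infty$, it is asymptotic to $\log(1/\epsilon)/\rho^*(e^{2\kappa/\pi})$.
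- On $\mathcal M(S_\theta)$ with $\theta\in(0,\pi/2)$ fixed, it has exact order $(\log(1/\epsilon))^{1+2\theta/\pi}$. The same order holds for any fixed numerator degree.
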